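# Exact conditions for $L_1$ and pointwise convergence of Bernstein–Kantorovich copula density estimators, with known or estimated marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bernstein–Kantorovich estimator of an arbitrary copula density $f$ in dimension $K\ge2$, with degrees $m_1,\dots,m_K\to\infty$. Put $D_n=(m_1\cdots m_K)^{1/2}$. For stationary ergodic data whose conditional laws given the remote past are asymptotically absolutely continuous, strong $L_1$ consistency holds if and only if $D_n=o(n)$. This covers $\beta$-mixing at any rate, known marginals as well as ranks, and data-dependent degrees.

For $\varphi$-mixing data and deterministic nondecreasing degrees, the estimator with known marginals is strongly consistent almost everywhere if and only if $\sum_n n^{-1}\exp(-cn/D_n)<\infty$ for all $c>0$. For such degrees, the rank estimator has this property for all copula densities and all stationary sequences with summable $\varphi$-mixing coefficients if and only if, in addition, $\max_k m_k=O(n)$. For nonmonotone degrees, integrability of $f(\ln^+f)^{K-1}$ cannot be replaced by an integrability condition of smaller order.

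*AMS subject classification:* 62G07; 62G20; 62H05

*Keywords:* Bernstein polynomial; Kantorovich polynomial; Copula; Ranks; Universal consistency

## 1. Introduction and notation

Let a random vector in $\mathbb R^K$, $K\ge2$, have continuous marginals $F_1,\dots,F_K$. Its distribution function is $C(F_1(z_1),\dots,F_K(z_K))$ for a unique copula $C$, which we assume to have a density $f$. This paper asks which degrees $m=(m_1,\dots,m_K)$ make the Bernstein–Kantorovich estimator of $f$ strongly consistent when no smoothness is assumed.

The closest earlier work is Sancetta [21]. He assumes known marginals, a balance condition between the degrees, and uniform mixing with $(1+\sum_{j<n}\varphi_j)^2$ of order $n^{1-\varepsilon}$ for some $\varepsilon\in(0,1]$. With $D_n=(m_1\cdots m_K)^{1/2}$, his Theorem 8 gives strong $L_1$ consistency if $D_n^{1+\delta}=o(n^\varepsilon)$ for some $\delta>0$. His Theorem 10 gives strong consistency almost everywhere if $D_n^{3+\delta}=o(n^\varepsilon)$ and $f(\ln^+f)^{K-1}$ is integrable. He suggests that this integrability condition is minimal, and leaves a full treatment of estimated marginals open.

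Our main result replaces the first growth condition by $D_n=o(n)$, which is also necessary. It needs no mixing rate, no balance between the degrees and no knowledge of the marginals. We also find exact conditions for pointwise convergence with nondecreasing degrees, where the integrability condition turns out to be superfluous. Here estimating the marginals has a cost: no degree may grow faster than $n$. For nonmonotone degrees we confirm the minimality suggested in [21].

Bernstein density estimators go back to Vitale [24], and their use for copulas to Sancetta and Satchell [22]. Uniform consistency and asymptotic normality are studied in [2,3]. For copula densities, [5] treats strongly mixing data, [4] treats densities unbounded at the boundary, and [14] gives the limit law of the rank estimator. Ouimet [19] treats the simplex and surveys the field. These results require smoothness of $f$, at least in the interior. The variance order $D_n/n$ is familiar from this literature, but we know of no necessary and sufficient conditions for arbitrary $f$. Our statements are modelled on those for kernel estimators with independent data: Devroye's $L_1$ equivalence theorem [7] and Deheuvels' $\ln\ln n$ condition for pointwise convergence [6].

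Several ideas in the proofs are borrowed. Absolute continuity of conditional laws as a substitute for mixing comes from Györfi [10] and Györfi and Masry [11]. Counting data-dependent partitions follows Lugosi and Nobel [18]. Differentiation of $L_1$ functions along nested rectangles is classical [15]; we need a version with random centres. Our two counterexamples are inspired by Littlewood's theorem on tangential limits [17] and by Saks [20]. Low-discrepancy point sets were used in constructions of Saks type by Hirayama and Karagulyan [13].

Section 2 gives the estimators, the conditions and the results. Section 3 contains the proofs.

### 1.1. Notation

Throughout, $(U_s)_{s\in\mathbb Z}$ is strictly stationary, and the law $\mu$ of $U_s$ has copula density $f$, extended by zero outside $[0,1]^K$. Put $\mathcal F_t=\sigma(U_s:s\le t)$. The empirical measure of $U_1,\dots,U_n$ is $\mu_n$. Its marginals are $\mu_{nk}$, with distribution functions $F_{nk}$. The empirical measure of the normalized ranks
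$$\hat U_s=(F_{n1}(U_{s1}),\dots,F_{nK}(U_{sK})),\qquad s=1,\dots,n,$$
is $\hat\mu_n$. Ties are allowed.

Operations on vectors are componentwise, $\|x\|$ is the maximum norm, and $J_R=[-R,R]^K$. Lebesgue measure is written $|\cdot|$ or $\mathrm{Leb}$. Boxes have sides parallel to the axes. For $m=m(n)\in\mathbb N_+^K$, set
$$h=m^{-1/2},\qquad D=D_n=\prod_{k=1}^K m_k^{1/2}.$$
From now on, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Exact conditions for copula density estimation

In one dimension, let $P_{i,m}(u)=\binom mi u^i(1-u)^{m-i}$ and
$$b_m(u,v)=(m+1)P_{i,m}(u)\quad\text{if }\ \frac i{m+1}<v\le\frac{i+1}{m+1},\quad 0\le i\le m,$$
with $b_m(u,v)=0$ for $v\notin(0,1]$. In $K$ dimensions, put $b_m(u,v)=\prod_k b_{m_k}(u_k,v_k)$ and $B_m\nu(u)=\int b_m(u,v)\,\nu(dv)$. The estimators are
$$f_n=B_{m(n)}\mu_n,\qquad \hat f_n=B_{m(n)}\hat\mu_n .$$
The first is the estimator of [21]. The second uses only ranks, so it can be computed without knowing the marginals.

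Let $\chi_q$ be the expected mass of the Lebesgue-singular part of the conditional law of $U_q$ given $\mathcal F_0$. Let
$$\varphi_q=\sup\{|\Pr(B\mid A)-\Pr(B)|:\ A\in\mathcal F_0,\ \Pr(A)>0,\ B\in\sigma(U_s:s\ge q)\}.$$

**Condition 1.** The sequence $(U_s)$ is ergodic and $\chi_q\to0$.

**Condition 2.** $\varphi_q\to0$.

**Condition 3.** $\min_k m_k(n)\to\infty$.

**Condition 4.** Each $m_k(n)$ is deterministic and nondecreasing in $n$.

**Remark 5.** The singular mass of a probability measure is at most its total variation distance from $\mu$. Hence $\chi_q\le\beta_q\le\varphi_q$, where $\beta_q$ is the absolute regularity coefficient. So every $\beta$-mixing sequence satisfies Condition 1. So does every ergodic sequence with a conditional density given its past, such as one obtained from a full-rank Gaussian long-memory model. The mixing assumption of [21] implies Condition 2, and therefore Condition 1. For univariate densities, ergodicity alone is known to be insufficient for any estimator [1].

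**Theorem 6.** *Suppose Condition 1 holds. There is an event of probability one on which, for every sequence $m(n)$ satisfying Condition 3, the following are equivalent:*

(i) $D_n=o(n)$;

(ii) $\|f_n-f\|_1\to0$;

(iii) $\|\hat f_n-f\|_1\to0$.

**Remark 7.** The event does not depend on the degrees, so they may be chosen from the data. Condition 3 is needed for universal consistency: if $m_k$ stays bounded along a subsequence, any $L_1$ limit of the estimators is a polynomial in $u_k$.

We call an estimator *pointwise consistent* if it converges almost surely to $f(u)$ at almost every $u$. The relevant growth condition is
$$\sum_{n\ge1}\frac1n\exp\Big(-\frac{cn}{D_n}\Big)<\infty\quad\text{for every }c>0. \tag{1}$$
It holds, for example, when $D_n=o(n/\ln\ln n)$.

**Theorem 8.** *Suppose Conditions 2–4 hold. Whatever the copula density $f$, the estimator $f_n$ is pointwise consistent if and only if (1) holds.*

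For ranks, a second condition appears:
$$\max_k m_k(n)=O(n). \tag{2}$$

**Theorem 9.** *Suppose Conditions 3 and 4 hold.*

(a) *If (1) and (2) hold and $\sum_q\varphi_q<\infty$, then $\hat f_n$ is pointwise consistent, whatever the copula density $f$.*

(b) *If (1) or (2) fails, there is a copula density $f\le2$ for which $\hat f_n$ is not pointwise consistent under independent sampling.*

**Remark 10.** For equal degrees, (1) implies (2). In general it does not. Take $K=2$, independent data and $m(n)=(\lceil n^{3/2}\rceil,\lceil n^{1/4}\rceil)$. Then $f_n$ is consistent in both senses for every $f$, and $\hat f_n$ is $L_1$ consistent for every $f$. Yet $\hat f_n$ fails to be pointwise consistent for some bounded $f$.

The last theorem drops monotonicity. Its first part contains Theorem 10 of [21].

**Theorem 11.** (a) *Suppose Conditions 2 and 3 hold, the degrees are deterministic, $D_n=o(n/\ln\ln n)$, and $f(\ln^+f)^{K-1}$ is integrable. Then $f_n$ is pointwise consistent.*

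(b) *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(y)=o(y\ln^{K-1}y)$ as $y\to\infty$. There are a copula density $f$ with $\int_{[0,1]^K}\psi(f)<\infty$ and deterministic degrees satisfying Condition 3, with $D_n=O(\ln n)$ and $\max_km_k\le(\min_km_k)^{2K}$, such that under independent sampling $\limsup_n f_n(u)=\infty$ almost surely for almost every $u$.*

### 2.1. Further remarks

#### 2.1.1. The empirical beta copula

Without ties, the choice $m_k=n-1$ makes $\hat f_n$ the density of the empirical beta copula [23]. Then $D_n=(n-1)^{K/2}$ is not $o(n)$, so this density is not $L_1$ consistent. For $K=2$ it lies exactly at the threshold, since equal degrees tending to infinity give $L_1$ consistency whenever they are $o(n)$.

#### 2.1.2. The effect of estimating the marginals

At a point $u$, the rank estimator averages the data over a box with sides of order $h_k$, centred at the empirical quantiles of $u$. Under summable mixing these quantiles fluctuate on the scale $n^{-1/2}$. Condition (2) says that the box is at least this wide in every direction. A narrower box can drift into small sets on which $f$ is far from $f(u)$.

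Summability of $\varphi_q$ is used only to control these fluctuations. We do not claim that it is the weakest possible assumption in Theorem 9(a).

## 3. Proofs

### 3.1. Convergence in $L_1$

For measures on $\mathbb R^K$, write $\rho_n\Rightarrow\rho$ if $\rho_n\to\rho$ vaguely and there is $C$ such that, for all large $n$, $\rho_n(J_R)\le CR^C$ for all $R\ge1$. Let $\gamma_u$ be the centred normal density with independent coordinates of variances $u_k(1-u_k)$.

**Lemma 12.** *Suppose Condition 3 holds, and let $\delta>0$.*

(a) $\|B_m\mu-f\|_1\to0$.

(b) *For $u\in[\delta,1-\delta]^K$ and all $x$, we have $b_m(u,u+hx)\le C_\delta D\exp(-\sum_kx_k^2/2)$.*

(c) *There is $\kappa=\kappa_\delta\in(0,2^{-K}]$ such that, when $\min_km_k$ is large, $b_m(u,v)\ge\kappa D$ for all $u\in[\delta,1-\delta]^K$ and $v\in u+hJ_1$.*

(d) *If $u_n\to u\in(0,1)^K$ and $D\nu_n(u_n+h\,\cdot)\Rightarrow\rho$, then $B_m\nu_n(u_n+hx)\to(\gamma_u*\rho)(x)$ for every $x$.*

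**Proof.** The kernel integrates to one in each argument, so $B_m$ is a contraction of $L_1$. Kantorovich polynomials of a continuous function converge uniformly to it. This gives (a).

For (b), it is enough to treat one dimension. Pinsker's inequality gives
$$P_{i,m}(u)\le P_{i,m}(i/m)\,e^{-2m(i/m-u)^2}.$$
If $|i/m-u|\le\delta/2$, Stirling's formula gives $P_{i,m}(i/m)\le C_\delta m^{-1/2}$. Otherwise $e^{-m(i/m-u)^2}\le C_\delta m^{-1/2}$. In both cases $P_{i,m}(u)\le C_\delta m^{-1/2}e^{-m(i/m-u)^2}$. When $u+hx$ lies in cell $i$, we have $m(i/m-u)^2\ge(|x|-1)_+^2\ge x^2/2-1$, which proves (b).

By the de Moivre–Laplace local limit theorem, $D^{-1}b_m(u_n,u_n+hy)\to\gamma_u(y)$ locally uniformly in $y$ whenever $u_n\to u\in(0,1)^K$. Compactness gives (c). For (d), apply this limit with $u_n+hx$ in place of $u_n$, and bound the tails by (b). □

The next lemma reduces the estimator to a histogram with slightly more than $D$ cells. Let $\mathcal P_N$ be the product partition of $(0,1]^K$ with $N_k$ equal right-closed intervals in direction $k$.

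**Lemma 13.** *For every probability measure $\nu$ on $(0,1]^K$,*
$$\|B_m\nu-B_m\mu\|_1\le3\sum_{Q\in\mathcal P_N}|\nu(Q)-\mu(Q)|+C\sum_k\frac{\sqrt{m_k}}{N_k}.$$

**Proof.** Put $\omega(Q)=\sup_{v,v'\in Q}\|b_m(\cdot,v)-b_m(\cdot,v')\|_1\le2$. On each $Q$, replace $b_m(\cdot,v)$ by its value at one point of $Q$. This bounds the left side by
$$\sum_Q|\nu(Q)-\mu(Q)|+\sum_Q\omega(Q)(\nu+\mu)(Q)\le3\sum_Q|\nu(Q)-\mu(Q)|+2\sum_Q\omega(Q)\mu(Q).$$

In one dimension, $(m+1)(P_{i,m}-P_{i+1,m})=P'_{i+1,m+1}$ for $0\le i<m$. By unimodality and Stirling's formula, the $L_1$ norm of this function is
$$2\max_uP_{i+1,m+1}(u)\le C\min(i+1,m-i)^{-1/2}.$$
Summing over $i$ gives $\sum_I\omega(I)\le C\sqrt m$ for any partition into intervals $I$.

For $Q=\prod_kI_k$ we have $\omega(Q)\le\sum_k\omega(I_k)$. Since $\mu$ has uniform marginals, $\sum_Q\omega(Q)\mu(Q)\le C\sum_k\sqrt{m_k}/N_k$. □

Let $\Delta_n(t)$ be the supremum of $\sum_Q|\mu_n(Q)-\mu(Q)|$ over all product partitions of $(0,1]^K$ with at most $t$ cells. Here each factor may consist of intervals of any type, including single points.

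**Lemma 14.** *Under Condition 1, $\lim_{\eta\downarrow0}\limsup_n\Delta_n(\eta n)=0$ almost surely.*

**Proof.** Fix $q$, and let $\pi_s$ be the conditional law of $U_s$ given $\mathcal F_{s-q}$. Along each residue class modulo $q$, the variables $1_A(U_s)-\pi_s(A)$ are martingale differences. Hoeffding's lemma within classes, and Hölder's inequality across classes, bound the moment generating function of their sum at $\lambda$ by $e^{q\lambda^2n/8}$. With $\bar\pi_n=n^{-1}\sum_{s=1}^n\pi_s$, it follows that
$$\Pr(|\mu_n(A)-\bar\pi_n(A)|>\epsilon)\le2e^{-2n\epsilon^2/q}. \tag{3}$$

Write $\pi_s=g_s\,du+\zeta_s$ for the Lebesgue decomposition. The densities $g_s$ form a stationary ergodic integrable sequence in the separable Banach space $L_1$. By Mourier's ergodic theorem [16, Section 4.2], averages of such a sequence converge in norm to its mean, almost surely. The average mass of the $\zeta_s$ tends to $\chi_q$. Also $f-\mathbb Eg_0$ is nonnegative, with integral $\chi_q$. Hence, almost surely,
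$$\limsup_n\sup_A|\bar\pi_n(A)-\mu(A)|\le\chi_q. \tag{4}$$

Consider product partitions with at most $2^K\eta n$ cells whose intervals are right-closed with endpoints in $n^{-1}\mathbb Z$. Let $\mathcal A_n$ consist of all sets that are unions of cells of one such partition. Then
$$\#\mathcal A_n\le\Big(\sum_{j\le2^K\eta n}\binom nj\Big)^K2^{2^K\eta n}\le e^{n\,a(\eta)},$$
where $a(\eta)\to0$ as $\eta\to0$. If $a(\eta)<2\epsilon^2/q$, then (3), (4) and the Borel–Cantelli lemma give
$$\limsup_n\max_{A\in\mathcal A_n}|\mu_n(A)-\mu(A)|\le\epsilon+\chi_q\quad\text{a.s.}$$

Now let $A$ be a union of cells of an arbitrary product partition with $N_k$ intervals in direction $k$, where $\prod_kN_k\le\eta n$. In direction $k$, at most $N_k-1$ of the intervals $(j/n,(j+1)/n]$ meet more than one interval of the partition. Let $G$ be the union of the corresponding slabs over all directions. Then $A\setminus G$ and $A\cup G$ belong to $\mathcal A_n$, and $\mu(G)\le K\eta$ because the marginals are uniform. Therefore
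$$\limsup_n\Delta_n(\eta n)\le2(\epsilon+\chi_q+K\eta)\quad\text{a.s.}$$
Let $\eta\to0$, and then $\epsilon\to0$ and $q\to\infty$, along countable sequences. □

Necessity in Theorem 6 is a deterministic fact.

**Lemma 15.** *Suppose Condition 3 holds, and let $\nu_n$ be a probability measure supported on at most $n$ points. If $\|B_m\nu_n-f\|_1\to0$, then $D_n=o(n)$.*

**Proof.** Otherwise, pass to a subsequence along which $n/D_n$ is bounded. Choose $\delta>0$ and a set $S\subset[\delta,1-\delta]^K$ of positive measure on which $\delta\le f\le1/\delta$. Define
$$X_n(u)=\int_{J_1}|B_m\nu_n(u+hx)-f(u)|\,dx,$$
$$Y_n(u)=\#\{\text{atoms of }\nu_n\text{ in }u+hJ_1\}+\sum_{R=1}^\infty R^{-K-2}D\,\nu_n(u+hJ_R).$$
Continuity of translations in $L_1$ gives $\int_SX_n\to0$. Fubini's theorem gives $\int_SY_n\le2^K(n/D+\sum_RR^{-2})$. By Markov's inequality, there are $u_n\in S$ with $X_n(u_n)\to0$ and $Y_n(u_n)$ bounded.

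Along a further subsequence, $u_n\to u$, $f(u_n)\to a>0$ and $D\nu_n(u_n+h\,\cdot)\Rightarrow\rho$. The measure $\rho$ has polynomial growth. Its restriction to $(-1,1)^K$ has finite support, because the number of atoms there stays bounded.

By Lemma 12(d) and Fatou's lemma, $\gamma_u*\rho=a$ almost everywhere on $J_1$. This function is real analytic, so it equals $a$ on $\mathbb R^K$. Thus the tempered distribution $\rho-a\,\mathrm{Leb}$ has zero convolution with $\gamma_u$. The Fourier transform of $\gamma_u$ never vanishes, so $\rho=a\,\mathrm{Leb}$. This contradicts the finite support. □

**Proof of Theorem 6.** By Lemma 15, each of (ii) and (iii) implies (i). Assume (i), and work on the event of Lemma 14. Take
$$N_k=\big\lceil(n/D_n)^{1/(2K)}\sqrt{m_k}\,\big\rceil,\qquad t=\prod_kN_k.$$
Then $t=o(n)$, so $\Delta_n(2t)\to0$. Also $\sqrt{m_k}/N_k\to0$. Lemmas 12(a) and 13 give (ii). They also reduce (iii) to
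$$\sum_{Q\in\mathcal P_N}|\hat\mu_n(Q)-\mu(Q)|\to0. \tag{5}$$

For an interval $I$ in the $k$th factor of $\mathcal P_N$, let $I^*=\{x\in(0,1]:F_{nk}(x)\in I\}$, assigning the value $0$ to the first interval. The corresponding boxes $Q^*$ form a product partition, and $\hat\mu_n(Q)=\mu_n(Q^*)$. So the sum in (5) is at most $\Delta_n(t)+\sum_Q|\mu(Q^*)-\mu(Q)|$.

Spreading each atom $x$ of $\mu_{nk}$ uniformly over $(F_{nk}(x-),F_{nk}(x)]$ produces Lebesgue measure on $(0,1]$. At most $N_k-1$ of these intervals straddle a division point. The corresponding atoms form a Lebesgue null set, which is a union of cells of a partition into at most $2N_k-1$ intervals. Their total mass is therefore at most $\Delta_n(2t)$. Hence
$$\sum_I\big|\mu_{nk}(I^*)-|I|\big|\le2\Delta_n(2t),\qquad\sum_I\big||I^*|-|I|\big|\le3\Delta_n(2t).$$
Taking products gives $\sum_Q\big||Q^*|-|Q|\big|\le3K\Delta_n(2t)\to0$.

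Moreover, $\sup_{x\in[0,1]}|F_{nk}(x)-x|\le\Delta_n(2)\to0$, so the diameters of the sets $Q\cup Q^*$ tend to zero uniformly. Thus $\sum_Q|\int_{Q^*}g-\int_Qg|\to0$ for every continuous $g$ on $[0,1]^K$. Replacing $g$ by $f$ changes this sum by at most $2\|f-g\|_1$, which can be made arbitrarily small. This proves (5). □

### 3.2. Pointwise convergence

We first show that $\varphi$-mixing at any rate gives a Chernoff bound of the same form as under independence. Put $S_n(A)=n\mu_n(A)$.

**Lemma 16.** *Suppose Condition 2 holds, and fix $q_0$ with $\varphi_{q_0}\le1/4$.*

(a) *If $L\mu(A)\le1/4$, then $\Pr(S_L(A)>0)\ge L\mu(A)/(2q_0)$.*

(b) *For each $\epsilon\in(0,1)$ there are $c,C$ such that, for all Borel sets $A$, all $n$ and all $p\ge\mu(A)$,*
$$\Pr\Big(\max_{l\le n}|S_l(A)-l\mu(A)|>\epsilon np\Big)\le Ce^{-cnp}.$$

**Proof.** Let $L\mu(A)\le1/4$. Let $\tau_1\ge1$ be the first visit to $A$, and $\tau_{j+1}$ the first visit at or after $\tau_j+q_0$. On $\{\tau_j=t\}$,
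$$\Pr(\tau_{j+1}\le L\mid\mathcal F_t)\le L\mu(A)+\varphi_{q_0}\le1/2.$$
Since $S_L(A)>jq_0$ forces $\tau_{j+1}\le L$, we obtain
$$\Pr(S_L(A)>jq_0\mid\mathcal F_0)\le2^{-j}\Pr(S_L(A)>0\mid\mathcal F_0). \tag{6}$$
Summing the tail probabilities gives $L\mu(A)\le2q_0\Pr(S_L(A)>0)$, which is (a).

For (b), we may assume $np\ge1/\epsilon$. We first treat the single index $l=n$.

Suppose $p\le p_0$, where $p_0\le1/8$ is chosen below. Set $L=\lfloor1/(4p)\rfloor$, and let $Y_i$ count the visits to $A$ in the $i$th block of length $L$. By (6),
$$|\mathbb E(Y_i\mid\mathcal F_{(i-2)L})-L\mu(A)|\le\sum_{y=0}^\infty\min(\varphi_L,2^{-\lfloor y/q_0\rfloor}).$$
The right side tends to zero as $L\to\infty$. Choose $p_0$ so that it is at most $\epsilon/32$.

The variables $Y_i-\mathbb E(Y_i\mid\mathcal F_{(i-2)L})$ are martingale differences along odd $i$, and also along even $i$. By (6), their conditional moment generating functions are at most $e^{C\lambda^2}$ for $|\lambda|\le c$, with constants depending only on $q_0$. Hence
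$$\Pr\big(|S_{ML}(A)-ML\mu(A)|>\epsilon M/16\big)\le4e^{-cM}.$$
Apply this with $M=\lfloor n/L\rfloor$ and $M=\lceil n/L\rceil$, which both lie in $[4np-1,8np+1]$. Outside an event of probability at most $Ce^{-cnp}$, monotonicity gives
$$|S_n(A)-n\mu(A)|\le\epsilon(8np+1)/16+1/4\le\epsilon np.$$

If $p>p_0$, choose $q$ with $\varphi_q\le\epsilon p_0/2$. Then $|\bar\pi_n(A)-\mu(A)|\le\epsilon p/2$, and (3) gives the bound $2\exp(-\epsilon^2p_0np/(2q))$.

For a fixed $l\le n$, apply what we have proved with $(l,np/l)$ in place of $(n,p)$. Finally, split $\{1,\dots,n\}$ into at most $1+1/\epsilon$ runs of diameter at most $\epsilon n$, and use the bound at their endpoints. Monotonicity gives (b) with $2\epsilon$ in place of $\epsilon$, which suffices. □

From now on the degrees are deterministic. Let $w_k=w_k(n)$ be the power of two with $h_k\le w_k<2h_k$. Put
$$\bar w=\prod_kw_k,\qquad W_j=\{w(n):2^{j-1}<n\le2^j\},\qquad r_j=2^j/D_{2^j}.$$
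We use the following property:
$$\sum_j\sum_{w\in W_j}\exp(-c2^j\bar w)<\infty\quad\text{for every }c>0. \tag{7}$$

Under Condition 4, we have $r_{j+1}/2\le n/D_n\le2r_j$ for $2^j\le n\le2^{j+1}$. So (1) is equivalent to $\sum_je^{-cr_j}<\infty$ for all $c>0$. In this case the members of $W_j$ have distinct volumes, so the inner sum in (7) is at most $\sum_{i\ge0}e^{-c2^ir_j}$. Thus Condition 4 and (1) imply (7).

Property (7) also holds, without monotonicity, if $D_n=o(n/\ln\ln n)$. Indeed, then $\#W_j\le(j+1)^K$ for large $j$, and $\min_{w\in W_j}2^j\bar w/\ln j\to\infty$.

To treat both estimators together, we use random centres $\xi_n=\xi_n(u)$, jointly measurable in $u$ and the data, such that
$$\Pr\Big(\sup_{n\ge N}\Big\|\frac{\xi_n-u}{w(N)}\Big\|\ge t\Big)\le Ce^{-ct^2}\quad\text{for all }u\in(0,1)^K,\ N\ge1,\ t\ge0. \tag{8}$$
The choice $\xi_n=u$ satisfies (8) trivially.

**Lemma 17.** *If $\sum_q\varphi_q<\infty$ and (2) holds, the empirical quantiles $\xi_{nk}=\inf\{x:F_{nk}(x)\ge u_k\}$ satisfy (8).*

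**Proof.** We use Gordin's decomposition [9]. For $x\in(0,1)$, set
$$X_s=1\{U_{sk}\le x\}-x,\qquad Z_s=\sum_{i\ge1}\mathbb E(X_{s+i}\mid\mathcal F_s).$$
Then $|Z_s|\le\sum_q\varphi_q$, and $X_s+Z_s-Z_{s-1}$ is a bounded martingale difference. The maximal form of Azuma's inequality gives
$$\Pr\Big(\max_{n\le M}n|F_{nk}(x)-x|\ge y\Big)\le Ce^{-cy^2/M}.$$
Summing over the ranges $2^iN\le n\le2^{i+1}N$ gives
$$\Pr\Big(\sup_{n\ge N}|F_{nk}(x)-x|\ge y\Big)\le Ce^{-cNy^2}$$
for $Ny^2\ge1$. For smaller $y$ this is trivial after enlarging $C$.

If $|\xi_{nk}-u_k|>y$, then $|F_{nk}(x)-x|\ge y$ at one of the points $x=u_k\pm y$ lying in $(0,1)$. Since (2) gives $w_k(N)\ge cN^{-1/2}$, (8) follows. □

The next two lemmas control the bias and the variation around the centres.

**Lemma 18.** *Suppose Conditions 3 and 4 and (8) hold. For almost every $u$, almost surely,*
$$\bar w^{-1}\mu(\xi_n+w\,\cdot)\Rightarrow f(u)\,\mathrm{Leb}. \tag{9}$$

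**Proof.** For $g\in L_1(\mathbb R^K)$ and an integer $R\ge1$, define the random function
$$M_Rg(u)=\sup_n\frac1{\bar w(n)}\int_{\xi_n+w(n)J_R}|g|,\qquad u\in(0,1)^K.$$
We claim that
$$(\mathrm{Leb}\otimes\Pr)(M_Rg>\lambda)\le CR^{2K}\|g\|_1/\lambda. \tag{10}$$

The dyadic partitions of $\mathbb R^K$ with side lengths $w(n)$ are nested. Among their boxes on which the average of $|g|$ exceeds $\lambda/(2R+1)^K$, select the maximal ones. They are disjoint, so their total volume is at most $(2R+1)^K\|g\|_1/\lambda$. For a selected box $Q=\prod_kQ_k$, let $N_Q$ be the first index for which $Q$ has side lengths $w(N_Q)$. Put
$$d_Q(u)=\max_k\operatorname{dist}(u_k,Q_k)/w_k(N_Q).$$

Up to a null set, $\xi_n+w(n)J_R$ is covered by at most $(2R+1)^K$ dyadic boxes of side lengths $w(n)$. So if $M_Rg(u)>\lambda$, then for some $n$ the set $\xi_n+w(n)J_R$ meets a selected box $Q$ with $N_Q\le n$. For a given $Q$, this forces
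$$\sup_{n\ge N_Q}\|(\xi_n-u)/w(N_Q)\|\ge d_Q(u)-R.$$
By (8), this event has probability at most $C\exp(-c(d_Q(u)-R)_+^2)$. The integral of this bound over $u$ is at most $CR^K|Q|$. Summing over $Q$ proves (10).

By (8), $\xi_n\to u$ almost surely. Hence, for continuous compactly supported $g$,
$$\limsup_n\frac1{\bar w}\int_{\xi_n+wJ_R}|f-f(u)|\le M_R(f-g)(u)+(2R)^K|f(u)-g(u)|.$$
Let $\|f-g\|_1\to0$. By (10), the left side vanishes $\mathrm{Leb}\otimes\Pr$-almost everywhere. This gives vague convergence in (9). The growth bound follows from (10) with $\lambda=R^{2K+2}$ and the Borel–Cantelli lemma. □

**Lemma 19.** *Suppose Condition 2, (7) and (8) hold. Fix $u\in(0,1)^K$ and an integer $l\ge2$. Almost surely, for all large $n$,*
$$|\mu_n(A)-\mu(A)|\le\frac{\mu(A)+R\bar w}{l} \tag{11}$$
*simultaneously for all integers $R\ge1$ and all open boxes $A\subset\xi_n+wJ_R$ with vertices in $u+w\mathbb Z^K/l$. The one-dimensional version holds for each marginal $\mu_{nk}$.*

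**Proof.** Fix $j$, $w\in W_j$, $R$, and a box $A$ with lower vertex $u+wz/l$. Let $N$ be the first index in $(2^{j-1},2^j]$ with $w(N)=w$. A violation of (11) at an index $n$ in this range with $w(n)=w$ implies both
$$\sup_{n\ge N}\|(\xi_n-u)/w\|\ge\|z\|/l-R$$
and
$$\max_{n\le2^j}|S_n(A)-n\mu(A)|>\frac{2^j(\mu(A)+R\bar w)}{2l}.$$
The probability of the intersection is at most the geometric mean of the two probabilities. By (8) and Lemma 16(b), it is at most
$$C\exp\big(-c(\|z\|/l-R)_+^2-c2^jR\bar w\big).$$

For each $z$, at most $(2Rl)^K$ boxes need to be considered. Summing over these boxes and over $z\in\mathbb Z^K$ gives $CR^{2K}\exp(-c2^jR\bar w)$. By (7), $2^j\bar w\ge1$ for large $j$, so the sum over $R$ is at most $C\exp(-c2^j\bar w)$. Now (7) and the Borel–Cantelli lemma give (11).

Each marginal inherits Condition 2 and (8). It inherits (7) because $w_k\ge\bar w$. So the same proof applies to it. □

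When (9) holds and (11) holds for every $l$, we obtain
$$\rho_n:=\bar w^{-1}\mu_n(\xi_n+w\,\cdot)\Rightarrow f(u)\,\mathrm{Leb}. \tag{12}$$
To see this, fix a bounded box $A$. Approximate $\xi_n+wA$ from inside and outside by grid boxes, moving each face by at most $2w_k/l$. By (9) and (11), all limit points of $\rho_n(A)$ lie within $O(1/l)$ of $f(u)|A|$. This gives vague convergence. Enclosing $\xi_n+wJ_R$ in a grid box inside $\xi_n+wJ_{R+1}$, with $l=2$, gives the growth bound.

We shall also use the implication
$$\bar w^{-1}\nu_n(u+w\,\cdot)\Rightarrow a\,\mathrm{Leb}\quad\text{implies}\quad D\nu_n(u+h\,\cdot)\Rightarrow a\,\mathrm{Leb}\ \text{ and }\ B_m\nu_n(u)\to a. \tag{13}$$
It follows from Lemma 12(d) on passing to subsequences along which $h/w\in[1/2,1]^K$ converges.

We turn to the necessity of (1).

**Lemma 20.** *Suppose Conditions 3 and 4 hold and (1) fails.*

(a) *Under Condition 2, $f_n$ is not pointwise consistent.*

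(b) *For independent observations with $f=1$, $\hat f_n$ is not pointwise consistent.*

**Proof.** Choose $c_0>0$ with $\sum_je^{-c_0r_j}=\infty$, and suppose the estimator is pointwise consistent. Fubini's theorem, Scheffé's lemma and Lemma 15 give $n/D_n\to\infty$.

Fix an interior point $u$ with $a=f(u)>0$ at which the estimator converges almost surely to $a$ and (9) holds with $\xi_n=u$. Let $\kappa$ be as in Lemma 12(c). For $\epsilon\in(0,1/6)$ and $n=2^j$, put
$$N=\lfloor\epsilon n\rfloor,\qquad A=u+hJ_1,\qquad t=\lceil6\epsilon ar_j/\kappa\rceil.$$
Call the last $N$ indices *new* and the others *old*. Write $V_s=U_s$ in case (a) and $V_s=\hat U_s$ in case (b).

The new indices contribute $n^{-1}\sum_{s\text{ new}}b_m(u,V_s)$ to the estimate. The mean of this contribution tends to $\epsilon a$. In case (a) this follows from (13). In case (b) it follows from Lemma 12(d), since $V_s$ is uniform on $\{1/n,\dots,1\}^K$ and $nh_k\ge n/D_n\to\infty$. By Markov's inequality and the assumed convergence, the old indices contribute at least $(1-5\epsilon)a$ with probability at least $3/4-o(1)$.

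We shall construct $\sigma$-fields
$$\sigma(U_1,\dots,U_{n-N})\subset\mathcal G_j\subset\sigma(U_1,\dots,U_n)$$
for which the old contribution is measurable and, with probability tending to one,
$$\Pr(\text{at least }t\text{ new }V_s\text{ lie in }A\mid\mathcal G_j)\ge\theta^t. \tag{14}$$
Here $\theta>0$ will not depend on $\epsilon$.

*Case (a).* Take $\mathcal G_j=\sigma(U_1,\dots,U_{n-N})$. Among the new indices, form $2t$ consecutive blocks of length $L=\lfloor N/(2t)\rfloor$. Then $L\to\infty$ and $L\mu(A)\to2^K\kappa/12<1/4$. Condition on everything before the block preceding a given even-numbered block. By Lemma 16(a), that even-numbered block contains a visit to $A$ with conditional probability at least $L\mu(A)/(2q_0)-\varphi_L$. So (14) holds for large $j$ with $\theta=\kappa/(24q_0)$.

*Case (b).* Let $\mathcal G_j$ be generated by the old observations, the first $K-1$ coordinates of the new ones, and the unordered set of their last coordinates. Given $\mathcal G_j$, these last coordinates are assigned to the new indices by a uniform random bijection.

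Let $N'$ count the new indices with $|V_{sk}-u_k|\le h_k$ for all $k<K$. Let $N''$ count those with $|V_{sK}-u_K|\le h_K$. Both are $\mathcal G_j$-measurable. The $K$ rank vectors are independent uniform permutations, so each count is a sum of pairwise negatively correlated indicators, with variance at most its mean. The means are asymptotic to $2^{K-1}N\prod_{k<K}h_k$ and $2Nh_K$, which tend to infinity. Thus, with probability tending to one,
$$N'\ge N\prod_{k<K}h_k,\qquad N''\ge Nh_K.$$
Note that $t\sim6N/(\kappa D)$ is of smaller order than both lower bounds, because $K\ge2$.

From the $N'$ indices, form $t$ disjoint groups of size $\lfloor N'/t\rfloor$. In each group, reveal last coordinates until one of the points falls in $A$ or the group is exhausted. Each trial succeeds with conditional probability at least $(N''-t)/N\ge h_K/2$. For large $j$, each group therefore succeeds with conditional probability at least $\theta=1-e^{-\kappa/13}$. This proves (14).

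*Conclusion.* Choose $\epsilon$ so small that $\theta^t\ge e^{-c_0r_j}$ for large $j$. Let $E_j\in\mathcal G_{j+1}$ be the event that the estimate at time $2^j$ is at least $(1+\epsilon)a$. Any $t$ points in $A$ contribute at least $t\kappa D/n\ge6\epsilon a$. So for large $j$ there are events $H_j$ with $\Pr(H_j)\ge1/2$ and
$$\Pr(E_j\mid\mathcal G_j)\ge e^{-c_0r_j}1_{H_j}.$$

The series $\sum_je^{-c_0r_j}1_{H_j}$ diverges with positive probability. Otherwise it would be bounded on an event of probability at least $3/4$, and integrating over that event would give $\frac14\sum_je^{-c_0r_j}<\infty$.

Lévy's conditional Borel–Cantelli lemma [12, Chapter 2] states that $E_j$ occurs infinitely often, almost surely, on $\{\sum_j\Pr(E_j\mid\mathcal G_j)=\infty\}$. This contradicts convergence at $u$. □

**Proof of Theorem 8.** If (1) holds, so does (7). Lemmas 18 and 19 with $\xi_n=u$ give (12), and (13) gives $f_n(u)\to f(u)$. The converse is Lemma 20(a). □

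**Proof of Theorem 9(a).** Let $\xi_n$ be the empirical quantiles. By Lemmas 17–19, (12) holds almost surely for almost every $u$. In the same way, the marginal version of Lemma 19 gives
$$w_k^{-1}\mu_{nk}(\xi_{nk}+w_k\,\cdot)\Rightarrow\mathrm{Leb}.$$
Since $F_{nk}(\xi_{nk}-)\le u_k\le F_{nk}(\xi_{nk})$, it follows that
$$T_{nk}(x):=\frac{F_{nk}(\xi_{nk}+w_kx)-u_k}{w_k}\to x\quad\text{locally uniformly in }x.$$

We also need a bound for large $x$. Suppose $|x|\ge4$ and $\xi_{nk}+w_kx\in[0,1]$. The open interval between $\xi_{nk}$ and $\xi_{nk}+w_kx$ contains a grid interval, for $l=10$, of length at least $(|x|-1)w_k$. Apply the marginal version of (11) with $R=\lceil|x|\rceil$. For all large $n$, and all such $x$,
$$|T_{nk}(x)|\ge0.9(|x|-1)-0.1(|x|+1)\ge|x|/2.$$

The measure $\bar w^{-1}\hat\mu_n(u+w\,\cdot)$ is the image of $\rho_n$ under $T_n=(T_{n1},\dots,T_{nK})$. By the last bound, the part of $T_n^{-1}(J_R)$ in the support of $\rho_n$ lies in $J_{2R+4}$. Together with the local uniform convergence of $T_n$ and (12), this gives
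$$\bar w^{-1}\hat\mu_n(u+w\,\cdot)\Rightarrow f(u)\,\mathrm{Leb}.$$
Now apply (13). □

**Proof of Theorem 9(b).** If (1) fails, use Lemma 20(b). So assume that (1) holds, whence $nh_k\to\infty$ for every $k$. Assume also, without loss of generality, that $m_1(n)/n$ is unbounded.

*Step 1: a tail bound.* Consider independent observations from any copula density $f\le2$. Given $U_2,\dots,U_n$, a prescribed value of $\hat U_1$ confines $U_1$ to a box whose sides are spacings of the marginal samples. Each spacing has law $\mathrm{Beta}(1,n-1)$, with $K$th moment at most $K!\,n^{-K}$. By Hölder's inequality, every value of $\hat U_1$ has probability at most $2K!\,n^{-K}$.

Sum the bound of Lemma 12(b) over the grid $\{1/n,\dots,1\}^K$. For interior $u$, large $n$, every $k$ and every $d>0$, this gives
$$\mathbb E\int_{|v_k-u_k|>d}b_m(u,v)\,\hat\mu_n(dv)\le C_ue^{-d^2m_k/4}. \tag{15}$$

*Step 2: the quantile visits thin stripes.* Let $\epsilon\in(0,1)$ and let $I,N$ be positive integers. Call the intervals
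$$\big((j-\epsilon)\epsilon N^{-1/2},\ j\epsilon N^{-1/2}\big),\qquad j\ge1,$$
*stripes*. They cover measure at most $\epsilon$ in $[0,1]$. Put $d=\epsilon^2N^{-1/2}/4$ and $n_i=\lfloor(1+i/I)N\rfloor$ for $0\le i\le I$. For $x\in(0,1)$, let $H(x)$ be the event that, for some $i$ and some stripe $(a,a')$,
$$F_{n_i1}(a)<x-d\quad\text{and}\quad F_{n_i1}(a')>x+d.$$
Its probability does not depend on $f$.

As $N\to\infty$, the variables $Y_i=\sqrt N(F_{n_i1}(x)-x)$ converge jointly in law to $Y(1+i/I)$. Here $Y(t)=\sqrt{x(1-x)}\,W(t)/t$ and $W$ is a Brownian motion. By Chebyshev's inequality and monotonicity, uniformly for bounded $y$,
$$\sqrt N\big(F_{n_i1}(x+yN^{-1/2})-x\big)=y+Y_i+o_{\Pr}(1).$$

In the variable $y$, the stripes have period $\epsilon$ and width $\epsilon^2$. Suppose the range of the $Y_i$ exceeds $\epsilon$ and their successive differences are smaller than $\epsilon^2/8$ in absolute value. Then some $-Y_i$ lies within $\epsilon^2/8$ of the midpoint of a stripe. So $H(x)$ occurs, apart from an event of probability $o(1)$.

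The process $Y$ is continuous and almost surely nonconstant on $[1,2]$. By the portmanteau theorem and Fatou's lemma,
$$\liminf_{\epsilon\to0}\,\liminf_{I\to\infty}\,\liminf_{N\to\infty}\int_0^1\Pr(H(x))\,dx=1.$$
For $l\ge1$, we can therefore choose successively $\epsilon_l\le2^{-l-1}$, $I_l$ and $N_l\ge l$ such that $\int_0^1\Pr(H_l(x))\,dx\to1$ and
$$(I_l+1)\big(e^{-d_l^2m_1(N_l)/4}+e^{-m_2(N_l)/256}\big)\le2^{-l}. \tag{16}$$
The last requirement can be met because $d^2m_1(N)=\epsilon^4m_1(N)/(16N)$ is unbounded in $N$, and $m_2(N)\to\infty$. For almost every $x$, almost surely, $H_l(x)$ then occurs for infinitely many $l$.

*Step 3: the density.* Let $E\subset[0,1]$ be the union of the stripes of all stages, so that $|E|\le1/2$. Put $g=1$ on $E$ and $g=-|E|/(1-|E|)$ elsewhere. Then
$$f(v)=1+g(v_1)\operatorname{sgn}(v_2-1/2)$$
is a copula density bounded by $2$. It vanishes when $v_1\in E$ and $v_2<1/2$. Consider interior points $u$ with $u_1\notin E$ and $u_2<1/4$. They form a set of positive measure on which $f\ge1$.

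On $H_l(u_1)$, at the relevant time $n=n_i$, every observation with $|\hat U_{s1}-u_1|\le d_l$ has $U_{s1}\in E$. Almost surely it therefore has $U_{s2}>1/2$. For large $l$, this gives $\hat U_{s2}\ge F_{n2}(1/2)>3/8$.

Hence $\hat f_n(u)$ is at most the sum of the two integrals in (15) with $(k,d)=(1,d_l)$ and $(k,d)=(2,1/8)$. Add these integrals over all $I_l+1$ times of stage $l$. By (15), (16) and Condition 4, the total has mean at most $C_u2^{-l}$ for large $l$, so it tends to zero almost surely. Thus $\liminf_n\hat f_n(u)=0<f(u)$ almost surely, for almost every such $u$. □

**Proof of Theorem 11(a).** We use the theorem of Jessen, Marcinkiewicz and Zygmund [15]. If $f(\ln^+f)^{K-1}$ is integrable, then at almost every $u$ the averages of $f$ over boxes containing $u$ are bounded, and the averages of $|f-f(u)|$ tend to zero as the diameter of the box tends to zero.

This gives (9) with $\xi_n=u$. Property (7) was checked above. Lemma 19 now gives (12), and (13) completes the proof. □

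**Proof of Theorem 11(b).** Fix a prime $p\ge K$. By Faure [8], for every $r$ there are $p^r$ points in $[0,1)^K$ such that each $p$-adic box of volume $p^{-r}$ contains exactly one of them. Let $G$ be the union of the $p$-adic cubes of side $p^{-r}$ containing these points, and put $g=p^{r(K-1)}1_G$. Each $p$-adic coordinate slab of width $p^{-r}$ contains exactly one cube, so $g$ is a copula density.

Fix $l\ge1$. For large $r$, choose the integer $d$ with $p^d\le r^{K-1}/l<p^{d+1}$, and set
$$\Lambda=\Big\{a\in\mathbb N^K:\ \sum_ka_k=r+d,\ \ \frac r{2K}\le a_k\le r\Big\}.$$
Since $d=O(\ln r)$, we have $\#\Lambda\ge cr^{K-1}$. For $a\in\Lambda$, let $G_a$ be the union of the $p$-adic boxes with sides $p^{-a_k}$ that contain one of the points. Then $|G_a|=p^{-d}$.

For $a,a'\in\Lambda$, put $e=\frac12\sum_k|a_k-a'_k|$. A nonempty intersection of boxes of these two shapes has volume $p^{-r-d-e}$. The boxes attached to two different points can meet only if both points lie in one $p$-adic box with sides $p^{-\min(a_k,a'_k)}$. That box has volume $p^{-r-d+e}$, so each point has at most $p^{e-d}$ such partners. Hence
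$$|G_a\cap G_{a'}|\le p^{-d-e}+p^{-2d}.$$
With $M=p^{-d}\#\Lambda\ge cl$, the function $\sum_a1_{G_a}$ has integral $M$, and its square has integral at most $CM+M^2$. The Cauchy–Schwarz inequality gives
$$\Big|\bigcup_{a\in\Lambda}G_a\Big|\ge1-C/l. \tag{17}$$

Let $u\in G_a\cap[\delta,1-\delta]^K$ and $m_k=p^{2a_k}$. Then $u+hJ_1$ contains one of the cubes of $G$, and $D=p^{r+d}$. For large $r$, Lemma 12(c) gives
$$\int b_m(u,v)g(v)\,dv\ge\kappa_\delta p^d. \tag{18}$$

Put $\epsilon_l=lp^{-d}$ and $y_l=2^{l+1}\epsilon_lp^{r(K-1)}$. As $r\to\infty$ with $l$ fixed, we have $y_l\to\infty$, $\ln y_l=O(r)$ and $y_l|G|=O(r^{1-K})$. So $\psi(y_l)|G|\to0$. Choose $r$, strictly increasing in $l$, so that $\epsilon_l\le2^{-l}$ and $\psi(y_l)|G|\le2^{-l}$. Denote the resulting set and density by $G^{(l)}$ and $g^{(l)}$. Then
$$f=1-\sum_l\epsilon_l+\sum_l\epsilon_lg^{(l)}$$
is a copula density, and $f\le\max(2,\sup_ly_l1_{G^{(l)}})$. Almost every point belongs to only finitely many $G^{(l)}$. Therefore
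$$\int_{[0,1]^K}\psi(f)\le\psi(2)+\sum_l\psi(y_l)|G^{(l)}|<\infty.$$

List the degree vectors $(p^{2a_k})_k$, stage by stage, as $m^{(1)},m^{(2)},\dots$. They satisfy $\min_km_k\to\infty$ and $\max_km_k\le(\min_km_k)^{2K}$. By (17), almost every $u$ lies in some $G_a$ at infinitely many stages $l$. At such a stage, for large $l$, (18) gives a listed degree with $B_m\mu(u)\ge\kappa_\delta l$. Thus $\limsup_iB_{m^{(i)}}\mu(u)=\infty$ almost everywhere.

For a fixed degree, the estimator is a linear function of finitely many cell frequencies. By the law of large numbers, we can choose increasing $n_i$ such that $\prod_k(m_k^{(i)})^{1/2}\le\ln n_i$ and
$$\Pr\big(\|B_{m^{(i)}}\mu_{n_i}-B_{m^{(i)}}\mu\|_\infty>1\big)\le2^{-i}.$$
Set $m(n)=m^{(i)}$ for $n_i\le n<n_{i+1}$, and $m(n)=m^{(1)}$ for $n<n_1$. Then $D_n=O(\ln n)$, and the Borel–Cantelli lemma completes the proof. □
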